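# Pricing Unverifiable Information When the Buyer Writes the Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer prediction pays two sellers for the dependence between their answers. In a trust-free trade, the party who pays also writes the questions. She can mix in decoys that cancel the dependence and still keep the answers she wanted. We ask how much a price can reward information if such *padding* must never lower her cost.

We answer this for mechanisms that collect one of $C$ labels on each of a fixed number of i.i.d. questions. Call the most that independent answers earn the *idle price*. If a mechanism is truthful and padding-proof at every prior, its price at the prior $U$ is at most $1+\mu(U)$ times the idle price. Here $\mu(U)$ is the least mass whose addition makes the matrix $U$ singular. Hence a seller who ignores the questions earns at least $C/(C+2)$ of the honest pay. Given enough questions, one mechanism comes arbitrarily close to the bound at all priors at once.

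If truthfulness is required only up to an arbitrarily small error, "singular" is replaced by "rank one", and the largest ratio jumps from $1+2/C$ to $C$.

## 1 Introduction

Kong, Ma and Wu [1] proposed SMind, a protocol for buying unverifiable information with no trusted center. The traders fix a price $\alpha\, MIG+\beta$, where the mutual information gain $MIG$ measures the dependence between two sellers' answers. The buyer then sends each seller a private list of questions. Cryptography and deposits force her to pay the agreed function of the answers.

However, nothing forces her to ask only the questions she cares about. The analysis of SMind takes the question set as given, and each seller checks only her own list.

Consider the running example of [1], in which a medical company buys labels from two hospitals. Suppose 90% of the images are benign and both hospitals are always right. For every 1000 real images, the company adds 600 slots filled from its archive. In 300 of them the first hospital sees a benign image and the second a malignant one. In the other 300 the roles are reversed. The expected table of answers changes as follows:
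$$\begin{pmatrix}900&0\\0&100\end{pmatrix}\longrightarrow\begin{pmatrix}900&300\\300&100\end{pmatrix}.$$
The new table has rank one, so the answers are independent. With SMind's correlation payment, the company signs 1.6 times as many contracts, but the expected price of each falls from $0.18\alpha+\beta$ to $\beta$. It gains whenever $\alpha>10\beta/3$.

A large $\beta$ stops this attack, but a hospital that never opens the images also collects $\beta$. We therefore seek a price with three properties.

- **Truthful:** whatever the prior, no seller gains by misreporting.
- **Padding-proof:** whatever the prior, decoys do not lower the buyer's cost per real question.
- **High markup:** the ratio of the honest price to the idle price is large.

We determine the best markup at every prior, over all mechanisms that collect labels on a fixed number of questions. For perfect sellers with label frequencies $\pi_1\le\dots\le\pi_C$, the answer is explicit.

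| Requirement | Best markup (supremum) | Uniform labels |
|---|---|---|
| Padding-proof and truthful | $1+2\sqrt{\pi_1\pi_2}$ | $1+2/C$ |
| Padding-proof and $\varepsilon$-truthful, any $\varepsilon>0$ | $1+2\sum_{x<y}\sqrt{\pi_x\pi_y}$ | $C$ |

In the running example the best markup is 1.6. With ten labels, a truthful and padding-proof mechanism must give an idle seller five sixths of the honest pay. Without padding, the markup at a nonsingular prior is unbounded, even with positive payments (Theorem 6.3).

The upper bounds are short, given a recent theorem of Kong [9]. Most of the work lies in attaining them. The optimal price is not a polynomial, whereas every expected payment is. We must approximate it while keeping both the sellers' constraints and the buyer's constraints exact.

### 1.1 Road map

Section 2 reviews earlier work and Section 3 collects the tools. Section 4 gives the model and the main theorem, which Section 5 proves. Section 6 treats weaker buyers and more sellers. Section 7 lists what remains open.

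## 2 Related work

**Peer prediction.** Peer prediction began with [2], and its multi-task form with [3, 4, 5]. Kong's determinant mechanism DMI [6] is truthful at every prior with finitely many questions. Frongillo [10] showed that it also resists deviations that use all of a seller's signals, provided the peer treats every question alike. We prove the same guarantee for our truthful mechanism, using his sign argument as one step. Adversarial *sellers* are studied in [11]. In these works the payer does not choose the questions strategically.

**Polynomial information measures.** This is the closest technical work. Kong [7] builds truthful polynomial payments by integrating over less informative distributions, and uses them to optimize effort incentives. Our Lemma 5.3 is a two-sided variant of that idea. The new ingredient is control of the price of an added question. Aznag et al. [8], for two labels, and Kong [9], in general, show that truthful payments give no bonus at singular priors. We show that under padding this limits the price at every prior, and we find the exact limit.

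**Strategic payers.** Innes [12] motivates monotone contracts by a party's ability to manipulate measured output. Akbarpour and Li [13] study auctioneers who deviate undetectably. Arbitrage-free data pricing [14, 15] forbids obtaining a product more cheaply through a more informative purchase. Padding-proofness is in the same spirit, but here the price must also induce honest answers.

**Dependence measures.** The logarithm of our rank-one cap is $\min_{a,b}D_\infty(U\|a\times b)$, the order-$\infty$ case of a Rényi dependence measure studied in [16]. We know of no earlier use of either cap as a price.

## 3 Preliminaries

### 3.1 Priors and strategies

Fix $C\ge2$. For a nonnegative matrix $A$, let $|A|$ be the sum of its entries. Matrix inequalities are entrywise, and $E_{xy}$ is a matrix unit. A *prior* is a joint law of the two sellers' signals on one question. It is an element of
$$\Delta=\{U\in\mathbb R^{C\times C}:U\ge0,\ |U|=1\}.$$

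Let $\mathcal T$ be the set of column-stochastic $C\times C$ matrices. A *consistent* strategy applies one $T\in\mathcal T$ independently to each question. Under strategies $T,S$, the reports have law $TUS^\top$. A *joint-task* strategy is any randomized map from a seller's signal vector to her report vector.

By Hadamard's inequality, $|\det T|\le1$ on $\mathcal T$, with equality only for permutation matrices. A function $F$ on $\Delta$ is *information-monotone* if $F(TUS^\top)\le F(U)$ for all $U,T,S$.

### 3.2 Peer prediction

A *mechanism* collects both sellers' labels on $N$ questions and pays each seller $Np$, where $p$ is a function of the reports. Its *price* $F(U)$ is the mean of $p$ when the report pairs are i.i.d. with law $U$. Thus $F$ is a polynomial.

Conversely, let $F(U)=\sum_a c_aU^a$ have degree at most $N$, and let $M$ be the table of counts of report pairs. Write $(n)_j$ for the falling factorial. The classical unbiased estimator [17] of $F$ is
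$$\widehat F(M)=\sum_a c_a\frac{\prod_{x,y}(M_{xy})_{a_{xy}}}{(N)_{|a|}}.\tag{1}$$
It is the only unbiased estimator that depends on $M$ alone, since the multinomial probabilities are linearly independent functions of $U$. Dividing every factor in (1) by $N$ gives
$$\widehat F(M)=\Psi(M/N,\,1/N),\tag{2}$$
where $\Psi$ does not depend on $N$, is smooth near $\Delta\times\{0\}$, and satisfies $\Psi(\cdot,0)=F$.

We use the following consequence of [9, Theorem B]. Appendix A contains a proof.

**Lemma 3.1 (Kong).** *Let $C'\ge C$. Let $F$ be a polynomial on the $C\times C'$ probability matrices with $F(TU)\le F(U)$ for all $U$ and all $T\in\mathcal T$. If $W$ is such a matrix of rank less than $C$, then $F(W)=F(e_1\mathbf 1^\top W)$.*

Here $e_1\mathbf 1^\top W$ is the rank-one matrix obtained by merging all rows of $W$ into the first.

## 4 Singular-PP: A Truthful and Padding-Proof Price

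### 4.1 Model and setting

A buyer has a long list of real questions with prior $U$, which she may know. She buys answers through contracts of $N$ slots.

**Assumption 4.1.** Signal pairs are independent across slots. A seller learns nothing about a slot except her signal.

**Assumption 4.2.** The buyer can produce, at no cost, decoys with any prior $V\in\Delta$.

Section 6 weakens the second assumption.

Suppose the buyer fills each slot independently, with a real question with probability $\theta$ and with a decoy otherwise. The slots are then i.i.d. with prior $\theta U+(1-\theta)V$, so they remain a priori similar. Her long-run payment to each seller per real question is $F(\theta U+(1-\theta)V)/\theta$.

### 4.2 Design goals: truthful, padding-proof, and high markup

**Definition 4.3.** The *idle price* of a mechanism is $\beta=\max\{F(W):W\in\Delta,\ \operatorname{rank}W=1\}$. Its *markup* at $U$ is $F(U)/\beta$.

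**Definition 4.4.** A mechanism is *truthful* if $F$ is information-monotone. It is *$\varepsilon$-truthful* if $F(TUS^\top)\le F(U)+\varepsilon\beta$ for all $U,T,S$.

Truthfulness says exactly that truth-telling is an equilibrium in consistent strategies at every prior. Any two rank-one priors are garblings of each other. So in a truthful mechanism, a seller who answers from a fixed distribution without looking earns exactly $\beta$ per question.

**Definition 4.5.** A mechanism is *padding-proof* if, for all $U,V\in\Delta$ and $\theta\in(0,1]$,
$$F(\theta U+(1-\theta)V)\ge\theta F(U).\tag{3}$$

Taking $V=U$ shows that (3) implies $F\ge0$.

Let $\bar F(A)=|A|\,F(A/|A|)$ for nonzero $A\ge0$. Condition (3) says that $\bar F$ is nondecreasing in every entry. For $F$ of class $C^1$, this holds exactly when all *marginal prices*
$$\partial_VF(U):=\frac{d}{dt}\bar F(U+tV)\Big|_{t=0^+}=F(U)+F'(U)[V-U]\tag{4}$$
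are nonnegative. Marginal prices depend continuously on $F$ in the $C^1$ norm, uniformly in $U$ and $V$. Adding a constant to $F$ adds the same constant to them.

### 4.3 Singular-PP: description and properties

For $A\ge0$, define
$$\mu(A)=\min\{|B|:B\ge0,\ \det(A+B)=0\},$$
$$\nu(A)=\min\{|B|:B\ge0,\ \operatorname{rank}(A+B)\le1\}.$$
The minima exist because the feasible sets are closed and nonempty.

*Singular-PP* pays the estimator (1) of a polynomial close to $1+\mu$. *Rank-One-PP* does the same for $1+\nu$. Section 5 constructs these polynomials. Neither depends on the prior.

**Theorem 4.6 (Main Theorem).** *Fix $C\ge2$. Under Assumptions 4.1 and 4.2, the following hold.*

1. *Every padding-proof mechanism satisfies $F(U)\le(1+\nu(U))\beta\le C\beta$ for all $U$. If it is also truthful, then*
$$F(U)\le(1+\mu(U))\beta\le(1+2/C)\beta.$$
2. *For every $\varepsilon>0$ and every $N\ge N_0(C,\varepsilon)$, there is a truthful, padding-proof mechanism with positive payments, $\beta=1$, and $F\ge1+\mu-\varepsilon$ on $\Delta$. At a nonsingular prior, every consistent profile other than a pair of permutations earns strictly less than truth-telling. Against any consistent peer, truth-telling is a best response among all joint-task strategies.*
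3. *For every $\varepsilon>0$ and every $N\ge N_0(C,\varepsilon)$, there is an $\varepsilon$-truthful, padding-proof mechanism with positive payments, $\beta=1$, and $F\ge1+\nu-\varepsilon$ on $\Delta$.*

*In parts 2 and 3, a contract with $j$ honestly answered real questions pays each seller at least $jF(U)$ in expectation, whatever the answers in the other slots.*

The last statement means that the two mechanisms also resist decoys that are not i.i.d. SMind's own payments are truthful only under conditions on the prior, so the rank-one cap is the one that applies to them (see also Proposition 6.1).

The theorem also gives the cost of effort. Suppose answering costs $c>0$ per question. A seller prefers working to idling only if $F(U)-\beta\ge c$. For a truthful, padding-proof mechanism, this forces
$$F(U)\ge c\,(1+1/\mu(U))\ge c\,(1+C/2).$$
At nonsingular $U$, scaling Singular-PP approaches the first bound. For perfect sellers with uniform labels, scaling Rank-One-PP brings the price down to nearly $cC/(C-1)$.

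## 5 Proof of Main Theorem

We first study $\mu$ and $\nu$ and derive the caps. We then construct the two polynomials and turn them into payments.

### 5.1 Cap proof: the buyer's best decoys

**Lemma 5.1.** *Let $f$ be $1+\mu$ or $1+\nu$ on $\Delta$. Then $f$ is information-monotone and continuous, and $\bar f$ is nondecreasing. For a distribution $\pi_1\le\dots\le\pi_C$,*
$$\mu(\operatorname{diag}\pi)=2\sqrt{\pi_1\pi_2},\qquad 1+\nu(\operatorname{diag}\pi)=\Big(\sum_x\sqrt{\pi_x}\Big)^2.$$
*On all of $\Delta$, $\mu\le2/C$ and $1+\nu\le C$.*

*Proof.* With $r=C-1$ for $\mu$ and $r=1$ for $\nu$,
$$\bar f(A)=\min\{|W|:W\ge A,\ \operatorname{rank}W\le r\}.$$
This is nondecreasing in $A$. If $W$ is feasible for $U$, then $TWS^\top$ is feasible for $TUS^\top$ and has the same mass. So $f$ is information-monotone.

Let $D=\operatorname{diag}\pi$. Placing $\sqrt{\pi_1\pi_2}$ in cells $(1,2)$ and $(2,1)$ makes $D$ singular. For the matching lower bound we may assume $\pi_1>0$. Let $(D+B)v=0$ with $B\ge0$ and $v\ne0$. For $x\neq y$ we have $2\sqrt{\pi_x\pi_y}\,|v_xv_y|\le v^\top Dv$. Therefore
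$$v^\top Dv=-v^\top Bv\le\sum_{x\ne y}B_{xy}|v_xv_y|\le\frac{|B|}{2\sqrt{\pi_1\pi_2}}\,v^\top Dv,$$
which proves the formula for $\mu$.

If $ab^\top\ge D$ with $a,b\ge0$, Cauchy–Schwarz gives $|ab^\top|\ge(\sum_x\sqrt{a_xb_x})^2\ge(\sum_x\sqrt{\pi_x})^2$. Equality holds at $a=b=\sqrt\pi$. This proves the formula for $\nu$.

Every $U$ equals $T\operatorname{diag}\pi$ for some $T\in\mathcal T$, where $\pi$ is its column marginal. The global bounds follow from $2\sqrt{\pi_1\pi_2}\le\pi_1+\pi_2\le2/C$ and $(\sum_x\sqrt{\pi_x})^2\le C$.

Finally, suppose the entries of $U$ and $U'$ differ by at most $t^2$, where $t>0$. Let $W$ be optimal for $U$, and let $J$ be the all-ones matrix. Then
$$(I+tJ)W(I+tJ)\ge W+t^2|W|J\ge U'.$$
The left side has rank at most $r$ and mass $(1+tC)^2|W|$. Thus $f(U')\le(1+tC)^2f(U)$, and symmetrically. So $f$ is continuous. ∎

*Proof of part 1.* Let $W\ge U$ have rank one and mass $1+\nu(U)$. Padding-proofness gives
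$$F(U)\le\bar F(W)=|W|\,F(W/|W|)\le(1+\nu(U))\beta.$$
If the mechanism is truthful, Lemma 3.1 shows that $F=\beta$ at every singular prior. The same chain then applies to a singular $W\ge U$ of mass $1+\mu(U)$. ∎

In particular, against any truthful mechanism, the buyer removes the whole expected bonus by filling at most a $2/(C+2)$ fraction of the slots with decoys.

*Remark.* Adding a constant to DMI does not reach the cap. Let $F=1+\gamma\det^2$. The condition $\partial_{E_{12}}F(I/C)\ge0$ forces $\gamma\det(I/C)^2\le1/(2C-1)$, whereas $\mu(I/C)=2/C$.

### 5.2 Construction: polynomials with positive marginal prices

#### 5.2.1 Smoothing

**Lemma 5.2.** *Let $f$ be $1+\mu$ or $1+\nu$, and let $\delta>0$. There is a polynomial $h$ with $f\le h\le f+\delta$ on $\Delta$ whose marginal prices are all at least $\delta/4$.*

*Proof.* Let $Y$ be a random matrix whose density is smooth and compactly supported in $(0,1)^{C\times C}$. For $s>0$, put
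$$g(A)=\mathbb E\,\bar f(A+s|A|Y).$$
This function is homogeneous of degree one and nondecreasing. On $\Delta$ it equals the convolution $\mathbb E\bar f(U+sY)$, which is smooth on a neighborhood of $\Delta$. Hence its marginal prices are nonnegative. For small $s$, continuity gives $|g-f|\le\delta/4$ on $\Delta$.

By the Weierstrass theorem in the $C^1$ norm, some polynomial $h_0$ satisfies $|h_0-g|\le\delta/4$ and has marginal prices at least $-\delta/4$. Take $h=h_0+\delta/2$. ∎

**The polynomial of Rank-One-PP.** Apply the lemma to $f=1+\nu$ with $\delta=\min(1,\varepsilon/C)$. The maximum of $h$ over rank-one priors lies in $[1,1+\delta]$. Let $F$ be $h$ divided by this maximum. Then $\beta=1$, the marginal prices are positive, and $F\ge f/(1+\delta)\ge f-\varepsilon$. Moreover,
$$h(TUS^\top)\le f(U)+\delta\le h(U)+\delta,$$
so $F$ is $\varepsilon$-truthful.

#### 5.2.2 Restoring exact truthfulness

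A natural repair is to pay the maximum of $h$ over all garblings of the reports. That maximum need not be a polynomial, so we replace it by a high moment.

**Lemma 5.3.** *Let $f=1+\mu$, let $0<\delta<1$, and let $\Omega=\{U\in\Delta:\mu(U)\ge\delta\}$. There are an integer $k\geq 1$ and an information-monotone polynomial $H\ge0$ on $\Delta$, divisible by $\det^{2C}$, such that $R=H^{1/k}$ satisfies:*

- *$R\le f+\delta$ on $\Delta$;*
- *$R(U)\ge f(U)-3\delta$ and $\partial_VR(U)\ge-\delta$ for all $U\in\Omega$ and $V\in\Delta$.*

*Proof.* Take $h$ from Lemma 5.2. Let $T,S$ be independent and uniform on $\mathcal T$, and define
$$L(U)=\mathbb E\big[h(TUS^\top)^k\big],\qquad H(U)=(\det U)^{2C}L(U).$$
Both are polynomials, and $L\ge1$ on $\Delta$.

*Information-monotonicity.* Fix $T_0,S_0\in\mathcal T$. If either is singular, then $H(T_0US_0^\top)=0\le H(U)$.

Otherwise, use the first $C-1$ rows as coordinates on $\mathcal T$. The map $T\mapsto TT_0$ sends $\mathcal T$ injectively into itself. It multiplies each of these rows by $T_0$, so its Jacobian is $|\det T_0|^{C-1}$. Hence $TT_0$ has density at most $|\det T_0|^{-(C-1)}$ relative to the uniform law. The same argument applies to $SS_0$. With $\lambda=|\det T_0\det S_0|\le1$, we get $L(T_0US_0^\top)\le\lambda^{-(C-1)}L(U)$. Thus
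$$H(T_0US_0^\top)\le\lambda^{C+1}H(U)\le H(U).$$

*The moment.* Put $G=L^{1/k}$, which is smooth. Since $|TAS^\top|=|A|$,
$$\bar G(A)=\big(\mathbb E\,\bar h(TAS^\top)^k\big)^{1/k}.$$
This is nondecreasing because $\bar h$ is. So $\partial_VG\ge0$.

We have $h(TUS^\top)\le f(TUS^\top)+\delta\le f(U)+\delta$. Hence $G\le f+\delta\le3$.

By uniform continuity of $f$, there is a set of pairs $(T,S)$ near $(I,I)$ on which $h(TUS^\top)\ge f(U)-\delta$ for every $U$. Its probability $q$ is positive and does not depend on $k$. So $G\ge q^{1/k}(f-\delta)\ge f-2\delta$ for large $k$.

*The determinant factor.* We have $R=wG$, where $w=|\det U|^{2C/k}\le1$. This gives the first claim. The set $\Omega$ is compact and contains no singular matrix. Therefore $w\to1$ and $w'\to0$ uniformly on $\Omega$ as $k\to\infty$. By (4),
$$\partial_VR=w\,\partial_VG+G\,w'[V-U].$$
Both claims on $\Omega$ follow for large $k$. ∎

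#### 5.2.3 Flattening near singular priors

The function $R$ drops to zero at singular priors, where the buyer could exploit it. The next lemma adds a floor and returns to polynomials.

**Lemma 5.4.** *Let $H\ge0$ be a polynomial on $\Delta$, let $R=H^{1/k}$, and let $b,\delta>0$. Let $\mathcal P\subseteq\Delta\times\Delta$. Suppose $\partial_VR(U)\ge-\delta$ whenever $(U,V)\in\mathcal P$ and $R(U)\ge b$. Then there is a polynomial $\varphi$, nondecreasing on $[0,\max H]$, such that*
$$\varphi(0)=b+3\delta,\qquad \varphi(H)\ge\max(R,b),\qquad \partial_V\big(\varphi(H)\big)(U)\ge\delta/2\ \text{ on }\mathcal P.$$

*Proof.* For $t\geq 0$, define the $C^1$ function
$$\psi(t)=\begin{cases}b+\delta,&t\le b,\\ b+\delta+(t-b)^2/(4\delta),&b\le t\le b+2\delta,\\ t,&t\ge b+2\delta.\end{cases}$$
It satisfies $\psi(t)\ge\max(t,b)$ and $0\le\psi'\le1$. Hence $\psi(t)-t\psi'(t)\ge0$.

Where $R<b$, the marginal prices of $\psi(R)$ equal $b+\delta$. At the remaining pairs in $\mathcal P$, formula (4) gives
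$$\partial_V\big(\psi(R)\big)=\psi(R)-R\,\psi'(R)+\psi'(R)\,\partial_VR\ge-\delta.$$

Let $\chi(s)=\psi(s^{1/k})+2\delta$. This function is nondecreasing, and it is $C^1$ because it is constant near zero. The composition $\chi(H)$ is at least $\max(R,b)+2\delta$, and its marginal prices on $\mathcal P$ are at least $\delta$.

Approximate $\chi'$ uniformly on $[0,\max H]$ by a nonnegative polynomial, and integrate it starting from $\chi(0)=b+3\delta$. The result $\varphi$ is nondecreasing, and $\varphi(H)$ is as close to $\chi(H)$ in $C^1$ as we wish. ∎

**The polynomial of Singular-PP.** Let $f=1+\mu$ and $\delta=\min(1,\varepsilon)/13$. Take $H$ from Lemma 5.3. If $R(U)\ge1+2\delta$, then $U\in\Omega$, because $R\le f+\delta$. So Lemma 5.4 applies with $b=1+2\delta$ and $\mathcal P=\Delta\times\Delta$. Set
$$F=\frac{\varphi(H)}{1+5\delta}+\gamma\det{}^2,\tag{5}$$
with $\gamma>0$ small enough that all marginal prices stay positive.

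Both terms are information-monotone. The second decreases strictly when $U$ is nonsingular and $T$ or $S$ is not a permutation. At singular priors $F=1$, so $\beta=1$.

We have $\varphi(H)\ge f-3\delta$ everywhere. On $\Omega$ this follows from the bound on $R$, and off $\Omega$ from $b\ge f$. Since $f\le2$,
$$F\ge\frac{f-3\delta}{1+5\delta}\ge f-13\delta\ge 1+\mu-\varepsilon.$$

### 5.3 From polynomials to payments

Let $F$ be either polynomial, and pay $p=\widehat F(M)$. The price is exactly $F$. The mechanism is therefore padding-proof, and it has the stated guarantees for consistent strategies. Also $F\ge1/2$ by construction, and $F\le C$ by part 1.

By (2), a seller's total payment is
$$\operatorname{Bill}(M)=|M|\,\Psi(M/|M|,\,1/|M|).$$
This formula makes sense for every real $M\ge0$ of large mass. Its partial derivative in $M_{xy}$ is $\partial_{E_{xy}}F(M/|M|)+O(1/|M|)$, uniformly in $M$. So there is $N_1\ge\deg F$ such that, whenever $|M|\ge N_1$, the bill is at least $|M|/3$ and increases in every entry. In particular, payments are positive.

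Now let $N\ge3CN_1$. Consider a contract with $j$ real questions, whose answers have count table $M'\le M$.

- If $j\ge N_1$, then $\operatorname{Bill}(M)\ge\operatorname{Bill}(M')$, which has mean $jF(U)$.
- If $j<N_1$, then $\operatorname{Bill}(M)\ge N/3\ge CN_1\ge jF(U)$.

Appendix B proves the joint-task guarantee, which completes the proof of Theorem 4.6. ∎

## 6 Extension to weaker buyers and multiple sellers

### 6.1 Weaker buyers

An archive of labeled questions already yields a cap. The buyer needs no knowledge of the sellers' accuracy, and the reports may be soft labels.

**Proposition 6.1.** *Suppose each question has a hidden label with law $\pi$. Suppose the sellers' reports, in any finite report spaces, come from fixed channels $K_1,K_2$ applied independently to the labels of the questions they see. A buyer who knows $\pi$ and can pair labeled questions freely pays at most $(\sum_x\sqrt{\pi_x})^2\beta$ per real question.*

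*Proof.* Real questions produce the report law $K_1\operatorname{diag}(\pi)K_2^\top$. For each $x\ne y$, add decoys with labels $(x,y)$ at rate $\sqrt{\pi_x\pi_y}$. The total is $(K_1\sqrt\pi)(K_2\sqrt\pi)^\top$, which has rank one and the stated mass. ∎

A contract could check that both sellers receive the same question in each slot. This does not lift the cap if the guarantee must hold at every prior. Obviously benign images are enough.

**Proposition 6.2.** *If a truthful mechanism satisfies (3) for all $U$ and the single decoy $V=E_{11}$, then it is padding-proof.*

*Proof.* Information-monotonicity makes $\bar F$ invariant under row and column permutations. Choose permutation matrices with $\Pi E_{xy}\Pi'=E_{11}$. For $t\ge0$,
$$\bar F(A+tE_{xy})=\bar F(\Pi A\Pi'+tE_{11})\ge\bar F(\Pi A\Pi')=\bar F(A).\qquad∎$$

The check does help under a restriction on the sellers. Suppose each question, real or decoy, carries a distribution $v$ over labels. Each seller draws a label from $v$ independently and passes it through her own fixed channel $K_i\in\mathcal T$. Then $U$ and $V$ lie in the same convex set
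$$\mathcal C(K_1,K_2)=\{K_1PK_2^\top:P\in\Delta\text{ symmetric positive semidefinite}\}.$$

**Theorem 6.3.** *For every $\varepsilon>0$ and all large $N$, there is a truthful mechanism with positive payments, $\beta=\varepsilon$, and $F(U)\ge|\det U|^{1/C}$ on $\Delta$. It satisfies (3) whenever $U$ and $V$ lie in a common set $\mathcal C(K_1,K_2)$.*

*Proof.* Take $H=\det^2$ and $k=2C$, so that $\bar R(A)=|\det A|^{1/C}$. For positive semidefinite $P$ and $P'$, the determinant of $P+tP'$ is nondecreasing in $t\ge0$. Hence $\partial_VR(U)\ge0$ whenever $U$ is nonsingular and $U,V$ lie in a common set.

Let $\mathcal P$ consist of all pairs lying in a common set. Apply Lemma 5.4 with $b=\delta=\varepsilon/4$, and let $F=\varphi(H)$. This polynomial is information-monotone and has the stated values. Since each set is convex, integrating the marginal price along $U+tV$ gives (3). Finally $F\ge b$, so (2) makes the payments positive for large $N$. ∎

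### 6.2 Multiple sellers

Let $m\ge2$ sellers each report one of $C$ labels, and let seller $i$ have her own price $F_i$. Let $\beta_i$ be the maximum of $F_i$ over priors in which her signal is independent of the others' signals.

**Theorem 6.4.** *Suppose that at no prior can seller $i$ raise $F_i$ by a consistent strategy, and that $F_i$ satisfies (3) for all joint priors. Then $F_i\le(1+2/C)\beta_i$. The constant is optimal for every $m$.*

*Proof.* Write the prior as a $C\times C^{m-1}$ matrix whose rows are indexed by seller $i$'s signal. Raise the two lightest rows to their entrywise maximum. This adds mass at most $2/C$ and makes the rank less than $C$. By Lemma 3.1, the normalized matrix has price at most $\beta_i$. Now apply (3).

For optimality, pay seller $i$ the average of Singular-PP over her $m-1$ peers. Taking pairwise marginals commutes with mixing and with garbling, so both hypotheses hold. Here $\beta_i=1$, and perfect sellers with uniform labels earn at least $1+2/C-\varepsilon$. ∎

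## 7 Conclusion and Future Work

When the buyer writes the questions, the bonus for information is limited by the cost of the decoys that cancel it. For label-only mechanisms with guarantees at every prior, that cost is $\mu$ under exact truthfulness and $\nu$ under approximate truthfulness.

Three questions remain.

- Our constructions use approximation theorems and give no explicit $N_0$. How many questions are needed to come within $\varepsilon$ of each cap?
- Theorem 6.4 protects each seller's price separately. With three or more sellers, can the markup be larger if only the total bill must be padding-proof?
- A buyer with side information can sort her real questions into batches with different priors. What is the best price against sorting and padding together?

## References

[1] Y. Kong, Y. Ma, Y. Wu. Securely trading unverifiable information without trust. arXiv:1903.07379, 2019.

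[2] N. Miller, P. Resnick, R. Zeckhauser. Eliciting informative feedback: the peer-prediction method. *Management Science*, 2005.

[3] A. Dasgupta, A. Ghosh. Crowdsourced judgement elicitation with endogenous proficiency. WWW, 2013.

[4] V. Shnayder, A. Agarwal, R. Frongillo, D. Parkes. Informed truthfulness in multi-task peer prediction. EC, 2016.

[5] Y. Kong, G. Schoenebeck. An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM TEAC*, 2019.

[6] Y. Kong. Dominantly truthful multi-task peer prediction with a constant number of tasks. SODA, 2020.

[7] Y. Kong. More dominantly truthful multi-task peer prediction with a finite number of tasks. ITCS, 2022.

[8] A. Aznag, R. Bowers, R. Cummings, J. Hartline, M. vonAllmen, B. Waggoner. Sample complexity of peer prediction. arXiv:2608.16838, 2026.

[9] Y. Kong. Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225, 2026.

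[10] R. Frongillo. Joint-task truthfulness of the DMI mechanism. arXiv:2606.19618, 2026.

[11] G. Schoenebeck, F.-Y. Yu, Y. Zhang. Information elicitation from rowdy crowds. WWW, 2021.

[12] R. Innes. Limited liability and incentive contracting with ex-ante action choices. *Journal of Economic Theory*, 1990.

[13] M. Akbarpour, S. Li. Credible auctions: a trilemma. *Econometrica*, 2020.

[14] P. Koutris, P. Upadhyaya, M. Balazinska, B. Howe, D. Suciu. Query-based data pricing. *Journal of the ACM*, 2015.

[15] Y. Wu, Z. Jin, Y. Fu, J. Liu, K. Ren. Arbitrage-free data pricing. arXiv:2606.10451, 2026.

[16] A. Lapidoth, C. Pfister. Two measures of dependence. *Entropy*, 2019.

[17] P. Halmos. The theory of unbiased estimation. *Annals of Mathematical Statistics*, 1946.

## Appendix A. Proof of Lemma 3.1

The splitting and merging argument is from [9]. Put $G(U)=F(U)-F(e_1\mathbf 1^\top U)$. Then $0\le G(TU)\le G(U)$ for all $U$ and $T$.

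Let $W$ have its last row zero and all other entries positive. For $i<C$ and $0<\eta<1$, move a fraction $\eta$ of row $i$ into row $C$, and call the result $W_\eta$. Splitting and merging are both garblings, so $G(W_\eta)=G(W)$.

For small $|t|$, merging also sends $W_\eta+t(E_{Cy}-E_{iy})$ to $W$. Hence $G$ has a local minimum along this line at $t=0$. Its partial derivatives in cells $(C,y)$ and $(i,y)$ therefore agree at $W_\eta$. Letting $\eta\to0$, they agree at $W$.

So at every such $W$, the partial derivatives within a column are equal. It follows that $G$ stays constant while rows $2,\dots,C-1$ are moved gradually into row 1. Thus $G(W)=0$, and $G(TW)=0$ for all $T\in\mathcal T$.

Multiply the monomials of $G$ by powers of the entry sum to make it homogeneous. We have shown that $G(XY)=0$ for all positive $X\in\mathbb R^{C\times(C-1)}$ and $Y\in\mathbb R^{(C-1)\times C'}$, since such a product is a multiple of some $TW$. A polynomial identity on an open set holds everywhere. Every matrix of rank less than $C$ is a product $XY$ of real matrices of these sizes, so $G$ vanishes on it. ∎

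## Appendix B. Joint-task strategies

By (5) and Lemma 5.3, the price of Singular-PP has the form
$$F=1+\gamma\det{}^2+Q\cdot\det{}^4,$$
where $Q$ is a polynomial and the last term is information-monotone. We show that, for large $N$, a lie loses at least as much in the middle term as it gains in the last. We treat seller 1; the other case follows by transposition. Let $d$ bound the degrees of these terms, and assume $N\ge2d$.

**The conditional payment.** Fix seller 1's signals and reports. Let $Z_{x'x}$ count the slots with report $x'$ and signal $x$, and let $n_x=\sum_{x'}Z_{x'x}$. Truth-telling gives $Z=D:=\operatorname{diag}(n)$. Let $K_{xy}$ be the probability that the consistent peer reports $y$ given signal $x$. For impossible signals, choose the row of $K$ to be any distribution.

Her conditional expected payment per question is a function $e(Z)$. If $Z$ were multinomial with parameter $z\in\Delta$, then $M$ would be multinomial with parameter $zK$. By uniqueness, $e$ is the estimator (1) of $z\mapsto F(zK)$. That is,
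$$e(Z)=1+(\det K)^2\Big(\gamma\,\widehat{\det{}^2}(Z)+\widehat{Q_K}(Z)\Big),\qquad Q_K(z)=(\det K)^2(\det z)^4Q(zK).$$

If $\det K=0$, all reports earn the same. Otherwise $Q_K(Tz)\le Q_K(z)$ for all $T\in\mathcal T$. The coefficients of $Q_K$ are bounded uniformly in $K$. Each monomial of $Q_K$ has degree at least four in every column of $z$, and each monomial of $\det^2$ has degree two in every column. So both estimators vanish if some $n_x\le1$, and we may assume all $n_x\ge2$.

Write $Z=TD$ with $T\in\mathcal T$, and define
$$w=\prod_x\frac{n_x}{N},\qquad \ell=\min_\sigma\sum_x\big(1-T_{\sigma(x),x}\big),$$
where $\sigma$ ranges over permutations. Let $\Pi$ be the matrix of a minimizer. Both polynomials are invariant under row permutations. By uniqueness, so are their estimators, which therefore agree at $\Pi D$ and $D$.

**The loss.** We use signs as in [10]. Draw two disjoint ordered $C$-tuples of slots uniformly. Let $\xi_j=0$ unless tuple $j$ has signals $(1,\dots,C)$ and its reports form a permutation. In that case let $\xi_j$ be the sign of that permutation. By the Leibniz formula and uniqueness, $\widehat{\det{}^2}(Z)=\mathbb E[\xi_1\xi_2]$.

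Both tuples have the required signals with probability
$$\frac{\prod_xn_x(n_x-1)}{(N)_{2C}}\ge2^{-C}w^2.$$
On this event, truth-telling gives $\xi_1\xi_2=1$. Under $Z$, we have $\xi_1=0$ with conditional probability $\kappa$, the probability that independent draws from the columns of $T$ are not all distinct.

We claim that $\ell\le C^3\kappa$. This is clear if $\kappa\ge C^{-2}$, since $\ell\le C$. Otherwise choose $\sigma(x)$ with $T_{\sigma(x),x}\ge1/C$. For $x\ne y$ and every $x'$, we have $T_{x'x}T_{x'y}\le\kappa$. So $\sigma$ is injective, and $T_{\sigma(y),x}\le C\kappa$ for $y\ne x$. Summing proves the claim. Hence
$$\widehat{\det{}^2}(D)-\widehat{\det{}^2}(Z)\ge2^{-C}C^{-3}w^2\ell.\tag{6}$$

**The gain.** We bound $\Gamma=\widehat{Q_K}(Z)-\widehat{Q_K}(\Pi D)$ in two ways. The constants $c_1,c_2$ below depend only on $F$.

First, take a monomial of $Q_K$ with column degrees $d_x\ge4$. Its estimator is a product of two factors. One is
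$$\frac{\prod_x(n_x)_{d_x}}{(N)_{\sum_xd_x}}\le2^dw^4.$$
The other is the probability of seeing prescribed reports when $d_x$ slots are drawn without replacement from each signal class $x$. Passing from $Z$ to $\Pi D$ changes this probability by at most $d\ell$, by a union bound over the draws. Thus $\Gamma\le c_1w^4\ell$.

Second, by (2), $\widehat{Q_K}(Z)-Q_K(Z/N)$ is a function of $Z/N$ with Lipschitz constant $O(1/N)$, uniformly in $K$. We also have $Q_K(Z/N)\le Q_K(D/N)=Q_K(\Pi D/N)$. The entrywise $\ell_1$ distance between $Z/N$ and $\Pi D/N$ is at most $2\ell$. Thus $\Gamma\le c_2\ell/N$.

The smaller of the two bounds is at most their geometric mean, so
$$\Gamma\le\sqrt{c_1c_2/N}\;w^2\ell.$$
Once $\sqrt{c_1c_2/N}\le\gamma\,2^{-C}C^{-3}$, inequality (6) gives $e(Z)\le e(D)$. This holds for every prior, every signal vector and every report vector. ∎
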